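# A Mean Field Investment-Consumption Game with Habit Formation and Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power-utility agents who compare their consumption with the population's average habit and their terminal wealth with its geometric average wealth. Each agent trades one stock with constant coefficients, driven by common and idiosyncratic noise. Liang and Zhang (2024) left the common noise case open. For a homogeneous population we prove that a mean field equilibrium exists and is unique among those with a BMO portfolio. This holds for every horizon, every relative risk aversion other than one, and every competition weight in $(0,1]$. The equilibrium risky share is a state-dependent convex combination of the Merton and Lacker–Zariphopoulou shares. It is monotone in the wealth-to-habit ratio exactly when risk aversion exceeds one, and it then rises from the first share to the second. Existence extends to finitely many classes with risk aversion below one, provided at most one class bears idiosyncratic risk. In both settings we obtain an $O(n^{-1/2})$-Nash equilibrium of the $n$-agent game, with no bounds on deviations.

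## 1 Introduction

Investors who care about their rank face a risk that isolated investors do not: their peers may do well. Espinosa and Touzi (2015), Lacker and Zariphopoulou (2019) and Lacker and Soret (2020) show how hedging this risk changes equilibrium portfolios. In a large population the effect comes entirely from common noise, because idiosyncratic shocks average out of the benchmark.

External habits give the benchmark a memory. They were introduced to explain how investors respond to aggregate shocks. Abel (1990) uses the ratio of consumption to the habit, and Campbell and Cochrane (1999) use the difference. The difference form makes risk aversion countercyclical. The ratio form leaves the curvature of utility constant, and Chan and Kogan (2002) recover countercyclical risk aversion from it through heterogeneous preferences.

Bo, Wang and Yu (2024) formulate external habit formation as a mean field game. Liang and Zhang (2024) add relative wealth and several classes of agents. Neither model has aggregate shocks. Under the ratio habit the benchmarks are then deterministic, and every agent holds the Merton portfolio. Liang and Zhang list common noise as their first open problem and suggest an approach through forward-backward stochastic differential equations (FBSDEs).

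We take up this problem for power utility. The market is incomplete, and the equilibrium FBSDE is fully coupled and degenerate. Its forward volatility depends on the backward volatility. Its drifts are quadratic in that volatility and exponential in the state. Moreover, the habit is an arithmetic average while the wealth benchmark is a geometric one, so wealth inequality becomes a state variable.

Two observations make the system solvable. Adding a suitable multiple of the backward variable to the log-wealth averages makes their volatility constant. In these coordinates, the difference of two backward components always lies between the smallest and the largest difference of the forward components. The decoupling field therefore has Lipschitz constant one on every horizon.

The closest results with common noise are those of Fu and Zhou (2023), Fu (2023) and Fu and Horst (2025). They characterize equilibria by backward equations, and our derivation of the FBSDE follows their martingale approach. Their benchmarks are geometric averages without memory, so the forward state can be eliminated, which is not possible here. Jiang et al. (2026) treat jump risk. Choi and Jeon (2026) prove existence with common and private risk in a game with consumption adjustment costs, assuming complete markets and weak interaction. Like them, we apply Brouwer's theorem to the budget multipliers of agents whose markets are complete.

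Continuation by a Lipschitz decoupling field is due to Delarue (2002) and Ma et al. (2015). Fromm, Imkeller and Prömel (2015) use it for a different system whose forward drift is quadratic in the backward volatility. Hua and Luo (2022) use monotonicity conditions when the forward drift does not depend on that volatility.

Our contributions are as follows. First, we solve the common noise problem for a homogeneous population, with uniqueness in the BMO class and without a smallness condition (Theorem 3.2). Second, we show that for risk aversion above one the ratio habit makes the risky share procyclical, even though all agents have the same preferences (Theorem 5.1). Third, we construct approximate Nash equilibria without bounding the deviations (Theorem 4.1). For heterogeneous populations our answer is partial: we prove existence when all risk aversions are below one and at most one class bears idiosyncratic risk.

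Section 2 describes the model and Section 3 solves the mean field game. Section 4 treats the $n$-agent game, Section 5 studies the equilibrium portfolio, and Section 6 lists open problems. Three auxiliary proofs are in the Appendix.

## 2 Problem Formulation

Fix $T>0$. Let $B,W^1,\dots,W^n$ be independent Brownian motions, with their augmented natural filtration. Agent $i$ belongs to a class $k=k(i)\in\{1,\dots,K\}$ with constant parameters
$$\mu_k>0,\qquad \sigma_k\ge0,\qquad \nu_k>0,\qquad p_k\in(-\infty,1)\setminus\{0\},\qquad \theta_k\in(0,1].$$
She holds a proportion $\pi^i$ of her wealth in her own stock and the rest in a bond with zero interest. She consumes at rate $C^i=c^iX^i$. Her wealth and habit satisfy
$$\frac{dX^i_t}{X^i_t}=\pi^i_t(\mu_k\,dt+\sigma_k\,dW^i_t+\nu_k\,dB_t)-c^i_t\,dt,\qquad dZ^i_t=\delta(C^i_t-Z^i_t)\,dt,\tag{2.1}$$
with $X^i_0=x_0>0$, $Z^i_0=z_0>0$ and $\delta>0$. Put $\overline Z^n_t=\frac1n\sum_jZ^j_t$ and $\overline X^n_T=(\prod_jX^j_T)^{1/n}$. Her objective is
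$$J_i=\frac1{p_k}\,\mathbb E\left[\int_0^T\left(\frac{C^i_t}{(\overline Z^n_t)^{\theta_k}}\right)^{p_k}dt+\left(\frac{X^i_T}{(\overline X^n_T)^{\theta_k}}\right)^{p_k}\right].\tag{2.2}$$
The power-utility game of Liang and Zhang (2024) corresponds to $\nu_k=0$ and $p_k\in(0,1)$.

**Definition 2.1** (Admissible controls). A control $(\pi,c)$ is admissible if it is progressively measurable, $c\ge0$, and $\int_0^T(\pi_t^2+c_t)\,dt<\infty$ a.s.

With the convention $0^p=\infty$ for $p<0$, the objective is defined, possibly infinite, for every admissible control.

**Assumption 1.** Either (a) $K=1$, or (b) $p_k\in(0,1)$ for all $k$ and $\sigma_k=0$ for all $k\ge2$.

We use the constants
$$\gamma_k=1-p_k,\quad \Sigma_k^2=\sigma_k^2+\nu_k^2,\quad b_k=\frac{\theta_kp_k}{\gamma_k},\quad \kappa_k=\frac{b_k\nu_k^2}{\Sigma_k^2},\quad \varsigma_k=\frac{\mu_k\nu_k}{\gamma_k\Sigma_k^2(1+\kappa_k)}.$$
Note that $b_k>-1$ and $\kappa_k>-1$. Parameters without an index refer to class 1. We also set $\alpha=\theta p$ and $\lambda=\sigma^2/(\Sigma^2(1+\kappa))$, so that
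$$(1+\kappa)b\lambda=b-\kappa,\qquad 1+b\lambda=\frac{1+b}{1+\kappa}>0.\tag{2.3}$$
On vectors, $|\cdot|$ is the maximum norm. The constant $C$ may change from line to line. A process $\pi$ is in BMO if $\mathbb E[\int_\tau^T\pi_t^2\,dt\mid\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau$.

## 3 Mean Field Games

Let class $k$ have mass $m_k>0$, with $\sum_km_k=1$. We work on the canonical space of two independent Brownian motions $(B,W)$, and write $\mathbb F^B$ for the filtration of $B$. The representative agent of class $k$ has wealth (2.1), with $W$ in place of $W^i$.

**Definition 3.1** (Mean field equilibrium). Admissible controls $(\pi^k,c^k)_{k\le K}$ form a mean field equilibrium if the following holds. Each $\log X^k_T$ is integrable, the benchmarks
$$\overline Z_t=z_0e^{-\delta t}+\int_0^t\delta e^{\delta(s-t)}\sum_km_k\mathbb E[C^k_s\mid\mathcal F^B_s]\,ds,\qquad \log\overline X_T=\sum_km_k\mathbb E[\log X^k_T\mid\mathcal F^B_T]\tag{3.1}$$
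are finite, and each control maximizes (2.2), with finite value, when $(\overline Z^n,\overline X^n_T)$ is replaced by the fixed pair $(\overline Z,\overline X_T)$.

For class 1 put
$$a_t=\log\mathbb E[X_t\mid\mathcal F^B_t],\qquad \ell_t=\mathbb E[\log X_t\mid\mathcal F^B_t],\qquad h_t=\log\overline Z_t.$$
Thus $a-h$ is the log wealth-to-habit ratio, and $a-\ell$ measures inequality. The Merton share and the equilibrium share of Lacker and Zariphopoulou (2019) are
$$\pi^{M}=\frac{\mu}{\gamma\Sigma^2},\qquad \pi^{LZ}=\frac{\mu}{\gamma\Sigma^2+\theta p\nu^2}=\frac{\pi^M}{1+\kappa}.$$

**Theorem 3.2.** *Under Assumption 1, for all $T,\delta,x_0,z_0>0$ there is a mean field equilibrium whose controls are $\mathbb F^B$-adapted. If $K=1$, it has two further properties.*

*(i) There is a continuous function $\omega:[0,T)\times\mathbb R^2\to[0,1]$, independent of $(x_0,z_0)$, such that*
$$\pi^*_t=(1-\omega_t)\pi^M+\omega_t\pi^{LZ},\qquad \omega_t=\omega(t,a_t-h_t,a_t-\ell_t).\tag{3.2}$$

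*(ii) It is the only mean field equilibrium whose portfolio is in BMO.*

### 3.1 The equilibrium FBSDE

Write the value of a class 1 agent as $X_t^pe^{-\alpha v_t}/p$. The process $v$ is then the logarithm of a certainty equivalent of the future benchmarks. Define
$$\hat\pi(\chi)=\frac{\mu-\alpha\nu\chi}{\gamma\Sigma^2},\qquad f(\chi)=\frac\alpha2\chi^2+\frac{\gamma\Sigma^2}{2\theta}\hat\pi(\chi)^2.$$

**Lemma 3.3.** *In every mean field equilibrium there are $\mathbb F^B$-adapted processes $(v,\chi)$ such that the control of class 1 satisfies*
$$\pi_t=\hat\pi(\chi_t),\quad c_t=e^{b(v_t-h_t)},\quad dv_t=\Big(f(\chi_t)+\frac{c_t}b\Big)dt+\chi_t\,dB_t,\quad v_T=\log\overline X_T.\tag{3.3}$$

The proof is in Appendix A. For an $\mathbb F^B$-adapted control, $\int\sigma\pi\,dW$ is centered Gaussian given $B$. Hence $a_0=\ell_0=\log x_0$ and
$$da=\big(\mu\pi-\tfrac12\nu^2\pi^2-c\big)dt+\nu\pi\,dB,\qquad d\ell=\big(\mu\pi-\tfrac12\Sigma^2\pi^2-c\big)dt+\nu\pi\,dB.\tag{3.4}$$
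Since $\nu\hat\pi(\chi)+\kappa\chi=(1+\kappa)\varsigma$, the coordinates
$$\xi^0=\frac{a+\kappa v}{1+\kappa},\qquad \xi^1=\frac{\ell+\kappa v}{1+\kappa}\tag{3.5}$$
have constant volatility $\varsigma$. Their drifts are $g_0(\chi)-\lambda c$ and $g_1(\chi)-\lambda c$, where
$$g_0=\frac{\mu\hat\pi-\frac12\nu^2\hat\pi^2+\kappa f}{1+\kappa},\qquad g_1=\frac{\mu\hat\pi-\frac12\Sigma^2\hat\pi^2+\kappa f}{1+\kappa}.$$

A class $k\ge2$ has $\sigma_k=0$, so $\kappa_k=b_k$. Its state price density is $H^k_t=\exp(-\frac{\mu_k}{\nu_k}B_t-\frac{\mu_k^2}{2\nu_k^2}t)$. Its candidate plan is
$$\log C^k_t=(1+b_k)\xi^k_t-b_kh_t,\quad \log X^k_T=(1+b_k)\xi^k_T-b_kv_T,\quad \xi^k_t=\xi^k_0-\frac{\log H^k_t}{\gamma_k(1+b_k)}.\tag{3.6}$$
Here $\xi^k$ has a constant drift $g_k$ and volatility $\varsigma_k$.

Set $Y=(\xi^0,\dots,\xi^K,h)$ and $w_k=m_k(1+\kappa_k)/\sum_jm_j(1+\kappa_j)$. Together with the consistency conditions (3.1), these equations give
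$$\begin{cases}
d\xi^i=(g_i(\chi)-\lambda c)\,dt+\varsigma\,dB,& i=0,1,\\
d\xi^k=g_k\,dt+\varsigma_k\,dB,& 2\le k\le K,\\
dh=\delta\big(\sum_{k=1}^Km_ke^{\phi^k}-1\big)dt,\\
dv=(f(\chi)+c/b)\,dt+\chi\,dB,& v_T=\sum_{k=1}^Kw_k\xi^k_T,
\end{cases}\tag{3.7}$$
where
$$c=e^{b(v-h)},\qquad \phi^1=(1+\kappa)(\xi^0-h)+(b-\kappa)(v-h),\qquad \phi^k=(1+b_k)(\xi^k-h)\quad(k\ge2).$$
Solutions are always understood to be $\mathbb F^B$-adapted. The volatility of $Y$ is the constant vector $\mathbf s=(\varsigma,\varsigma,\varsigma_2,\dots,\varsigma_K,0)$. Put $\bar\varsigma=|\mathbf s|$.

For $N\in\mathbb N$, let $\mathrm e_N(x)=e^x$ for $x\le N$ and $\mathrm e_N(x)=e^N(1+x-N)$ for $x>N$. This function is increasing, convex and Lipschitz. The truncated system $(3.7)_N$ uses $\mathrm e_N$ in place of the exponential in $c$ and $e^{\phi^k}$. It also evaluates $f,g_0,g_1$ at the projection of $\chi$ on $[0,\bar\varsigma]$. Its coefficients are globally Lipschitz.

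### 3.2 Comparison and stability

For two triples $(Y,v,\chi)$ and $(Y',v',\chi')$, write $\Delta v=v-v'$, and similarly for the other quantities. Put
$$D=\Delta v-\max_i\Delta Y^i,\qquad \varrho=1+|b-\kappa|,\qquad \psi(x)=1-e^{-\varrho x}.$$

**Lemma 3.4** (Comparison).

*(i) Two square-integrable solutions of $(3.7)_N$ on $[t_0,T]$ satisfy*
$$\min_i\Delta Y^i_t\le\Delta v_t\le\max_i\Delta Y^i_t,\qquad t_0\le t\le T.\tag{3.8}$$

*(ii) Let both triples satisfy the differential equations in (3.7) on $[t_0,\tau]$, where $\tau\le T$ is a stopping time. Suppose that $\chi,\chi'$ are in BMO and that $\Gamma=\exp(\varrho(h_\tau-h_{t_0}+\delta T))$ has all positive moments. Then*
$$\psi(D_{t\wedge\tau})^+\le\mathbb E^{\mathbb Q}\big[\Gamma\,\psi(D_\tau)^+\mid\mathcal F^B_t\big]\tag{3.9}$$
*for a measure $\mathbb Q\sim\mathbb P$ whose Girsanov kernel is bounded by $C(1+|\chi|+|\chi'|)$. The same holds with $h'$ in place of $h$ in $\Gamma$. If $\tau=T$ and both terminal conditions hold, then (3.8) holds.*

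*Proof.* The process $\Delta Y$ is absolutely continuous. So is its largest coordinate, whose derivative agrees a.e. with that of the first maximizing coordinate. Therefore
$$dD=(\beta\,\Delta\chi+R)\,dt+\Delta\chi\,dB,\qquad |\beta|\le C(1+|\chi|+|\chi'|),\tag{3.10}$$
where
$$R=\begin{cases}
(1+b\lambda)\,\Delta c/b,&\text{if that coordinate is }\xi^0\text{ or }\xi^1,\\
\Delta c/b,&\text{if it is }\xi^k,\ k\ge2,\\
\Delta c/b-\delta\sum_km_k\,\Delta e^{\phi^k},&\text{if it is }h.
\end{cases}$$
On $\{D>0\}$ we have $\Delta v>\Delta h$, hence $\Delta c/b\ge0$ for either sign of $b$. In the third case we also have $\Delta\phi^1\le\varrho D$ and $\Delta\phi^k\le0$ for $k\ge2$. These facts hold equally for the truncated system. The terminal condition gives $D_T\le0$, because the $w_k$ are convex weights.

(i) Here $\beta$ is bounded, and $R\ge-C_ND$ on $\{D>0\}$. Remove $\beta$ by Girsanov's theorem. By Tanaka's formula, $e^{C_Nt}D^+_t$ is then a submartingale. It vanishes at $T$, so $D\le0$. Exchanging the solutions gives (3.8).

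(ii) Let $M=\delta m_1\min(e^{\phi^1},e^{\phi'^1})$. On $\{D>0\}$ we have $R\ge-M(e^{\varrho D}-1)$, that is, $\psi'(D)R\ge-\varrho M\psi(D)$. Itô's formula gives
$$d\psi(D)=\psi'(D)\Big[R\,dt+\Delta\chi\Big(dB+\big(\beta-\tfrac\varrho2\Delta\chi\big)dt\Big)\Big].$$
The kernel $\beta-\frac\varrho2\Delta\chi$ is in BMO. The stochastic exponential of a continuous BMO martingale is a martingale bounded in $L^{1+\epsilon}$ for some $\epsilon>0$ (Kazamaki, 1994, Theorems 2.3 and 3.1). Let $\mathbb Q$ be the measure that removes this kernel.

By Tanaka's formula, $\exp(\varrho\int_{t_0}^tM\,ds)\,\psi(D_t)^+$ is a local $\mathbb Q$-submartingale up to $\tau$. The equation for $h$, or that for $h'$, bounds it by $\Gamma$. By Hölder's inequality $\Gamma$ is $\mathbb Q$-integrable, and (3.9) follows. Applying (3.9) in both directions proves the last assertion. ∎

**Lemma 3.5** (Stability). *Let both triples satisfy the differential equations in (3.7) on $[t_0,\tau]$, with deterministic initial values. Suppose that $|\Delta v|\le|\Delta Y|+\epsilon$ there, for a constant $\epsilon\ge0$. Put $L=1+|\chi|+|\chi'|+c+c'+\sum_k(e^{\phi^k}+e^{\phi'^k})$. Then for all $x,A>0$,*
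$$\mathbb P\left(\sup_{[t_0,\tau]}\big(|\Delta Y|^2+|\Delta v|^2\big)+\int_{t_0}^\tau|\Delta\chi|^2dt>x,\ \int_{t_0}^\tau L^2dt\le A\right)\le\frac{Ce^{CA}}x\big(|\Delta Y_{t_0}|^2+\epsilon^2\big).$$

*Proof.* Let $\|\cdot\|$ be the Euclidean norm and $\Phi=3\|\Delta Y\|^2+3\epsilon^2-|\Delta v|^2$. The hypothesis gives
$$\Phi\ge\|\Delta Y\|^2+\epsilon^2\ge\tfrac12|\Delta v|^2.$$
All drift differences are bounded by $CL(\sqrt\Phi+|\Delta\chi|)$, and $\Delta Y$ has no martingale part. The drift of $\Phi$ is therefore at most
$$CL\sqrt\Phi\,(\sqrt\Phi+|\Delta\chi|)-|\Delta\chi|^2\le C_1L^2\Phi-\tfrac12|\Delta\chi|^2.$$
With $E_t=\exp(-C_1\int_{t_0}^tL^2ds)$, the process $E_t\Phi_t+\frac12\int_{t_0}^tE_s|\Delta\chi_s|^2ds$ is a nonnegative supermartingale up to $\tau$. Its maximal inequality proves the claim. ∎

### 3.3 Global solvability

We look for a function $U$ with $v_t=U(t,Y_t)$ and
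$$\min_i(y-y')^i\le U(t,y)-U(t,y')\le\max_i(y-y')^i.\tag{3.11}$$
The next lemma is proved in Appendix B.

**Lemma 3.6.** *Let $U$ satisfy (3.11). Suppose that from every $(t_0,y)$ the system (3.7), or $(3.7)_N$, has a square-integrable solution with $v_t=U(t,Y_t)$, whose drifts are bounded in $L^2(\mathbb P)$ by $Ce^{C|y|}$. Then $U$ is continuous, its directional derivative $\partial_{\mathbf s}U$ exists and is continuous for $t<T$, and $\chi_t=\partial_{\mathbf s}U(t,Y_t)\in[0,\bar\varsigma]$.*

For a solution with $0\le\chi\le\bar\varsigma$, put
$$I_t=\int_{t_0}^tc_s\,ds,\qquad \Theta=1+\sup_t|B_t-B_{t_0}|+\sup_t\Big|\int_{t_0}^t\chi\,dB\Big|.$$
The variable $\Theta$ has Gaussian tails, uniformly over such solutions. In particular $\Theta\le C$ on an event $\mathcal E$ of probability at least $1/2$. We write $O(\Theta)$ for a quantity bounded by $C\Theta$, with $C$ independent of $N$, $t_0$ and $y$.

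**Proposition 3.7.** *There is a function $U$ satisfying (3.11) and $|U(t,y)|\le|y|+C$, such that (3.7) has a solution from every $(t_0,y)$ with $v_t=U(t,Y_t)$. The conclusions of Lemma 3.6 hold, and*
$$I_T+\sup_t\big(|Y_t|+|v_t|\big)\le C(|y|+\Theta).\tag{3.12}$$

*Proof.* *Step 1: the truncated system.* We use the following local result (Delarue, 2002, Section 1). Consider an FBSDE with deterministic Lipschitz coefficients, a Lipschitz terminal function and constant forward volatility. On intervals whose length is below a constant depending only on the Lipschitz constants, it has a unique square-integrable solution from every square-integrable initial state. The backward component is a deterministic function of time and the forward state, and the $L^2$ norms grow at most linearly with the initial state.

Apply this result to $(3.7)_N$ near $T$, and call the function $U_N$. By Lemma 3.4(i), $U_N$ satisfies (3.11), so it has Lipschitz constant one. We may therefore use it as a new terminal function, paste the solutions, and repeat with a fixed step length. This solves $(3.7)_N$ on $[0,T]$. Lemma 3.6 gives $0\le\chi\le\bar\varsigma$, so the projection of $\chi$ is inactive.

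*Step 2: bounds independent of $N$.* Integration gives
$$v_t=v_{t_0}+\frac{I_t}b+O(\Theta),\quad \xi^i_t=y^i-\lambda I_t+O(\Theta)\ \ (i=0,1),\quad \xi^k_t=y^k+O(\Theta)\ \ (k\ge2).\tag{3.13}$$
The terminal condition then reads
$$bv_{t_0}+(1+w_1b\lambda)I_T=b\sum_{k\ge1}w_ky^k+O(\Theta),\tag{3.14}$$
and $1+w_1b\lambda>0$ by (2.3). Again by (2.3), $I$ cancels from $(1+\kappa)\xi^0+(b-\kappa)v$. Hence
$$\phi^1_t=(1+b)(\eta-h_t)+O(\Theta),\qquad \eta:=\frac{(1+\kappa)y^0+(b-\kappa)v_{t_0}}{1+b}.\tag{3.15}$$
We always have $\dot h\ge-\delta$, and $\dot h\le0$ whenever all $\phi^k\le0$. Thus
$$h_{t_0}-\delta T\le h_t\le\max(h_{t_0},\eta,y^2,\dots,y^K)+C\Theta.\tag{3.16}$$

First take $y=0$, and let $j=-bv_{t_0}$, a deterministic number. Evaluating (3.14) on $\mathcal E$ gives $j\ge-C$. Hence $(1+b)\eta=-j\sigma^2/\Sigma^2\le C$, and (3.16) bounds $|h|$ on $\mathcal E$. On this event, therefore,
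$$b(v_t-h_t)\le I_t-j+C_2.$$
If $j>C_2+T$, then $c_t<1$ as long as $I_t\le T$. So $I_T\le T$ on $\mathcal E$, and (3.14) bounds $j$ from above.

We have shown $|U_N(t_0,0)|\le C$. By (3.11), $|U_N(t_0,y)|\le|y|+C$. Now (3.13)–(3.16) give (3.12), uniformly in $N$.

*Step 3: removing the truncation.* Take the solutions at levels $N<N'$ from the same $(t_0,y)$. Let $\tau$ be the first time that one of the exponents $b(v-h)$, $\phi^k$ of either solution reaches $N$, capped at $T$. By (3.12), $\mathbb P(\tau<T)\to0$ as $N\to\infty$, uniformly in $N'$. Up to $\tau$ both triples satisfy the untruncated equations, so (3.9) gives
$$\psi(D_{t\wedge\tau})^+\le\mathbb E^{\mathbb Q}\big[\Gamma\mathbf 1_{\{\tau<T\}}\mid\mathcal F^B_t\big].$$
The Girsanov kernels and the moments of $\Gamma$ are bounded uniformly. Doob's inequality, applied with the solutions in both orders, shows that
$$\sup_{t\le\tau}\big(|\Delta v_t|-|\Delta Y_t|\big)^+\longrightarrow0\quad\text{in }\mathbb P\text{-probability}.$$

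Apply Lemma 3.5 up to the first time this excess reaches $\epsilon$, capped at $\tau$. By (3.12), $\int L^2dt$ is bounded in probability. Letting $N\to\infty$, then $\epsilon\to0$, and then $A\to\infty$, we find that the solutions are Cauchy in probability. The convergence is uniform in time for $(Y,v)$ and in $L^2(dt)$ for $\chi$.

The limit solves (3.7) and satisfies (3.12)–(3.16). The functions $U_N$ converge pointwise, and their common Lipschitz bound gives $v_t=U(t,Y_t)$ for the limit $U$. Finally, (3.12) supplies the drift bound required by Lemma 3.6. ∎

### 3.4 Proof of Theorem 3.2

*Step 1: the initial state.* For $\mathbf v=(v^1,\dots,v^K)$, define $y(\mathbf v)$ by
$$y^k=\frac{\log x_0+\kappa_kv^k}{1+\kappa_k}\quad(1\le k\le K),\qquad y^0=y^1,\qquad h_0=\log z_0.$$
Take the solution of Proposition 3.7 from $(0,y(\mathbf v))$. Put $\Psi_1(\mathbf v)=U(0,y(\mathbf v))$ and, for $k\ge2$,
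$$\Psi_k(\mathbf v)=-\frac1{b_k}\log\mathbb E\left[\int_0^T(H^k_t)^{-p_k/\gamma_k}e^{-b_kh_t}dt+(H^k_T)^{-p_k/\gamma_k}e^{-b_kv_T}\right].$$
The equation $v^1=\Psi_1$ is (3.5) at time zero. For $k\ge2$, the equation $v^k=\Psi_k$ says that the plan (3.6) costs exactly $x_0$. So we need a fixed point of $\Psi$.

If $K=1$, then by (3.11) the difference quotients of $\Psi_1$ lie between $0$ and $\kappa/(1+\kappa)<1$. A fixed point therefore exists.

Under Assumption 1(b), $\eta$ is a convex combination of $y^0$ and $v_0$. Hence (3.16) gives $|h_t|\le|y|+C\Theta$. Since $b>0$, (3.13) gives both $v_T\ge v_0-C\Theta$ and $v_T=\sum_kw_k\xi^k_T\le|y|+C\Theta$. Consequently
$$|\Psi(\mathbf v)|\le|y(\mathbf v)|+C\le\max_k\frac{\kappa_k}{1+\kappa_k}\,|\mathbf v|+C.$$
Thus $\Psi$ maps a large cube into itself. It is continuous by Lemma 3.5 with $\epsilon=0$ and the uniform integrability given by (3.12). Brouwer's theorem provides a fixed point.

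*Step 2: verification.* Give class 1 the control in (3.3). For $k\ge2$, define wealth by
$$H^k_tX^k_t=\mathbb E\left[\int_t^TH^k_sC^k_s\,ds+H^k_TX^k_T\ \Big|\ \mathcal F^B_t\right].$$
Martingale representation yields an admissible $\mathbb F^B$-adapted control that finances (3.6) from $x_0$. By (3.4) and the choice of the initial state, (3.5) holds at all times. The equation for $h$ and the terminal condition then give (3.1), with $\overline Z=e^h$ and $\overline X_T=e^{v_T}$.

Define $\Lambda^1=(X^1)^{-\gamma}e^{-\alpha v}$, and $\Lambda^k=e^{-\gamma_k(1+b_k)\xi^k}=\Lambda^k_0H^k$ for $k\ge2$. Itô's formula gives
$$\frac{d\Lambda^1}{\Lambda^1}=-\gamma\sigma\pi\,dW-(\gamma\nu\pi+\alpha\chi)\,dB,\qquad \sigma\cdot\gamma\sigma\pi+\nu(\gamma\nu\pi+\alpha\chi)=\mu.$$
Fix any class and drop its index. For every admissible control, with wealth $\tilde X$ and consumption $\tilde C$, the process $\Lambda\tilde X+\int\Lambda\tilde C\,dt$ is a nonnegative local martingale. Hence
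$$\mathbb E\left[\int_0^T\Lambda_t\tilde C_t\,dt+\Lambda_T\tilde X_T\right]\le\Lambda_0x_0.\tag{3.17}$$
Equality holds for the candidate. For class 1 this is because (3.12) gives all moments to the suprema of the processes involved. For the other classes it holds by construction. Moreover,
$$\frac1p(xZ^{-\theta})^p\le\frac\gamma p\Lambda^{-p/\gamma}Z^{-b}+\Lambda x\qquad(x\ge0,\ Z>0),\tag{3.18}$$
with equality at $x=\Lambda^{-1/\gamma}Z^{-b}$. The candidate consumption and terminal wealth attain this equality. They are therefore optimal, with the finite value
$$J^*=\frac\gamma p\,\mathbb E\left[\int_0^T\Lambda_t^{-p/\gamma}\,\overline Z_t^{\,-b}dt+\Lambda_T^{-p/\gamma}\,\overline X_T^{\,-b}\right]+\Lambda_0x_0.\tag{3.19}$$

*Step 3: the feedback form.* From now on $K=1$. By (3.11), adding a constant to all coordinates adds it to $U$. Hence
$$U(t,\xi^0,\xi^1,h)=h+u(t,r,q),\qquad r=\xi^0-h,\quad q=\xi^0-\xi^1.\tag{3.20}$$
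Then $\chi=\varsigma u_r$ with $0\le u_r\le1$, and $\hat\pi(\varsigma u_r)=(1-u_r)\pi^M+u_r\pi^{LZ}$. By (3.5),
$$a-h=(1+\kappa)r-\kappa u(t,r,q),\qquad a-\ell=(1+\kappa)q.\tag{3.21}$$
The $r$-derivative of the first expression is $1+\kappa(1-u_r)$, which lies between $1$ and $1+\kappa>0$. So (3.21) has a continuous inverse. Let $\omega$ be $u_r$ expressed in the variables $(t,a-h,a-\ell)$. This proves (i).

*Step 4: uniqueness.* Consider another equilibrium with a BMO portfolio. By Lemma 3.3 and (3.4), it gives a solution $(Y',v',\chi')$ of (3.7). Since $\alpha\nu\ne0$, $\chi'$ is in BMO. Our solution satisfies (3.12), so Lemma 3.4(ii) gives (3.8).

At time zero, $\Delta h_0=0$ and $\Delta\xi^0_0=\Delta\xi^1_0=\frac\kappa{1+\kappa}\Delta v_0$. Thus $\Delta v_0$ lies between $0$ and $\frac\kappa{1+\kappa}\Delta v_0$. As $\frac{\kappa}{1+\kappa}<1$, this forces $\Delta v_0=0$, and so $\Delta Y_0=0$. By Lemma 3.5 with $\epsilon=0$, the two solutions coincide. ∎

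## 4 Approximate Nash Equilibrium in $n$-agent Games

Let $n_k$ be the number of agents in class $k$.

**Assumption 2.** $\max_k|n_k/n-m_k|=O(n^{-1/2})$.

An admissible profile is an $\epsilon$-Nash equilibrium if no agent can gain more than $\epsilon$ by switching to another admissible control while the other control processes stay fixed.

**Theorem 4.1.** *Under Assumptions 1 and 2, let each agent use the control of her class constructed in Theorem 3.2. This profile is an $O(n^{-1/2})$-Nash equilibrium.*

*Proof.* Fix agent $i$ and drop her class index. Let $\Lambda$ be the process of Section 3.4, built with $W^i$. Define
$$Z^{-i}_t=z_0e^{-\delta t}+\frac1n\sum_{j\ne i}\int_0^t\delta e^{\delta(s-t)}C^j_s\,ds,\qquad X^{-i}=\prod_{j\ne i}(X^j_T)^{1/n}.$$
By (3.12), the variables $\Lambda_t$, $C^j_t$ and $X^j_T$ have moments of all real orders. By Jensen's inequality and the lower bound $z_0e^{-\delta T}$ on habits, so do all the benchmarks, uniformly in $n$ and $t$.

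Given $B$, the agents are independent. A conditional variance computation, Assumption 2 and the same lower bound give
$$\big\|\log(Z^{-i}_t/\overline Z_t)\big\|_{L^2}+\big\|\log(X^{-i}/\overline X_T)\big\|_{L^2}\le Cn^{-1/2},$$
and the same estimate for $(\overline Z^n_t,\overline X^n_T)$. We also have $|x^\zeta-y^\zeta|\le|\zeta|\,|\log(x/y)|\,(x^\zeta+y^\zeta)$. By the Cauchy–Schwarz inequality, exchanging these benchmarks in (2.2) under the proposed profile, or in (3.19), therefore costs $O(n^{-1/2})$. In particular, the proposed profile pays agent $i$ at least $J^*-Cn^{-1/2}$.

Now let her deviate to any admissible control, with consumption $\tilde C$ and wealth $\tilde X$. The resulting average habit is at least $Z^{-i}$, and utility decreases in the benchmark for either sign of $p$. Her relative terminal wealth is
$$\tilde X_T^{1-\theta/n}(X^{-i})^{-\theta}\le(\tilde X_T+1/n)(X^{-i})^{-\theta}.$$
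The budget inequality (3.17) remains valid in the $n$-agent filtration. With (3.18), it gives
$$J_i\le\frac\gamma p\,\mathbb E\left[\int_0^T\Lambda_t^{-p/\gamma}(Z^{-i}_t)^{-b}dt+\Lambda_T^{-p/\gamma}(X^{-i})^{-b}\right]+\Lambda_0\Big(x_0+\frac1n\Big)\le J^*+Cn^{-1/2}.$$
The bound does not depend on the deviation. ∎

## 5 Cyclical Behavior of the Mean Field Equilibrium

Let $K=1$. A positive common shock raises the wealth-to-habit ratio, because $a-h$ has volatility $\nu\pi^*>0$. Inequality $a-\ell$ has finite variation and does not respond on impact. The cyclical behavior of the portfolio is thus determined by how $\omega$ depends on $a-h$.

**Theorem 5.1.** *Let $K=1$, let $\omega$ be the function constructed in Section 3.4, and fix $t<T$ and $d\in\mathbb R$.*

*(i) If $p<0$, then $x\mapsto\omega(t,x,d)$ is nondecreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. The risky share thus rises from $\pi^M$ to $\pi^{LZ}>\pi^M$ with the wealth-to-habit ratio.*

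*(ii) If $0<p<1$, then $0<\int_{\mathbb R}(1-\omega(t,x,d))\,dx<\infty$. In particular, the risky share is not monotone in that ratio.*

The main step is the following lemma, proved in Appendix C.

**Lemma 5.2.** *If $K=1$ and $p<0$, the function $u$ in (3.20) is convex in $r$.*

*Proof of Theorem 5.1.* By (3.21), it suffices to prove the statements for $r\mapsto u_r(t,r,q)$. Start the solution at time $t$ from $y=(0,-q,-r)$, so that $v_t=u(t,r,q)-r$. Constants may depend on $t$ and $q$, but not on $r$.

(i) Monotonicity is Lemma 5.2. Since $b<0$, (3.14) gives $u\ge r-C$, and hence $u_r\to1$ as $r\to+\infty$. Next, (3.13) and $h_s-h_t\ge-\delta T$ give $\log c_s\ge bu+I_s-C\Theta$. On $\mathcal E$, therefore,
$$1\ge\int_t^Tc_se^{-I_s}ds\ge(T-t)e^{bu-C}.$$
So $u$ is bounded below, and $u_r\to0$ as $r\to-\infty$.

(ii) Let $j=-b(u-r)$. By (3.14), $j\ge-C$. If $j\ge0$, then $(1+b)\eta\ge-j$. Integrating the equation for $e^{(1+b)h}$ with the help of (3.15) gives $e^{(1+b)h_s}\ge(s-t)e^{-j-C\Theta}$. Hence
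$$c_se^{-I_s}=e^{-j-bh_s+O(\Theta)}\le(s-t)^{-b/(1+b)}e^{-j/(1+b)+C\Theta}.$$
On $\mathcal E$ this yields $1-e^{-I_T}\le Ce^{-j/(1+b)}$. For large $j$ we get $I_T\le1$ on $\mathcal E$, and (3.14) bounds $j$ from above. Thus $u-r$ is bounded in $r$, which means that $\int(1-u_r)\,dr<\infty$.

Suppose the integral vanishes. Take two solutions with the same initial $\xi^0,\xi^1$ and with $\Delta h_t<0$. Then $\Delta v_t=0$, so $D_t=0$, while $D\le0$ at all times by (3.11). Up to a stopping time strictly larger than $t$, $D$ is bounded and $\Delta h<\min(\Delta v,\Delta\xi^0)$. On that interval $R=(1+b\lambda)\Delta c/b>0$ in (3.10). After removing the bounded kernel $\beta$, the stopped $D$ has positive expectation, which is a contradiction.

Finally, a nonnegative function on $\mathbb R$ with finite positive integral cannot be monotone. ∎

For $p<0$, the result has a simple reading. When wealth is far below the habit, the inherited habit dominates the benchmark. It does not move with the market, so there is little to hedge and the share is close to $\pi^M$. When wealth is far above the habit, future benchmarks track peer wealth, and agents hold more stock to keep up. For example, if $\gamma=4$, $\theta=1$ and $\nu=\sigma$, the share ranges from $\pi^M$ to $1.6\,\pi^M$.

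## 6 Conclusions and Open Problems

For a homogeneous population, the power-utility habit game with common noise has exactly one equilibrium with a BMO portfolio, on every horizon. Common noise makes this portfolio depend on the habit, and the dependence is procyclical when risk aversion exceeds one.

We have not solved the case of two or more distinct classes with idiosyncratic risk. The forward drift of one class then depends on a backward volatility that a change of measure for another class cannot remove, so the proof of Lemma 3.4 does not apply. Uniqueness for $K\ge2$, uniqueness outside the BMO class, and random market coefficients also remain open here. We have not considered exponential utility.

## Appendix A. Proof of Lemma 3.3

Let $(\pi,c)$ be the equilibrium control of class 1. Define $G$ by
$$X_t^pG_t=\mathbb E\left[\int_t^T(c_sX_s)^p\,\overline Z_s^{\,-\alpha}ds+X_T^p\,\overline X_T^{\,-\alpha}\ \Big|\ \mathcal F_t\right].$$
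Since the value is finite, $G$ is a strictly positive continuous Itô process.

We first show that $G$ is $\mathbb F^B$-adapted. Fix $t$ and a path $\mathrm w$ on $[0,t]$. In the control after $t$, replace $W|_{[0,t]}$ by $\mathrm w$, keeping $B$ and the later increments of $W$. For almost every $\mathrm w$ this continuation is admissible. The benchmarks depend only on $B$, so its conditional payoff is $X_t^pG_t(B,\mathrm w)/p$. The agent could switch to it on the event where it pays more. Optimality therefore gives
$$G_t(B,\mathrm w)/p\le G_t(B,W)/p\quad\text{a.s.}$$
By Fubini's theorem and symmetry, equality holds, so $G_t$ does not depend on $W$. We may thus write $dG/G=\mathfrak a\,dt+\zeta\,dB$ with $\mathbb F^B$-adapted coefficients.

For a control $(\tilde\pi,\tilde c)$, consider
$$S_t=\frac1p\left(\tilde X_t^pG_t+\int_0^t(\tilde c_s\tilde X_s)^p\,\overline Z_s^{\,-\alpha}ds\right).$$
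Its drift is $\tilde X^pG\,\mathcal K(\tilde\pi,\tilde c)$, where
$$\mathcal K(\tilde\pi,\tilde c)=\frac{\mathfrak a}p+\tilde\pi(\mu+\nu\zeta)-\frac\gamma2\Sigma^2\tilde\pi^2-\tilde c+\frac{\tilde c^{\,p}\,\overline Z^{\,-\alpha}}{pG}.$$
The definition of $G$ gives $\mathcal K(\pi,c)=0$. The unique maximizer of $\mathcal K$ is the admissible control
$$\pi^\circ=\frac{\mu+\nu\zeta}{\gamma\Sigma^2},\qquad c^\circ=(\overline Z^{\,\alpha}G)^{-1/\gamma}.$$
Use $(\pi^\circ,c^\circ)$ up to a localizing time $\tau$ and $(\pi,c)$ afterwards. By homogeneity, the payoff is
$$\mathbb E[S_\tau]=S_0+\mathbb E\int_0^\tau\tilde X^pG\,\mathcal K(\pi^\circ,c^\circ)\,dt.$$
The integrand is nonnegative and $S_0$ is the optimal value. Hence $\mathcal K(\pi^\circ,c^\circ)=0$, and $(\pi,c)=(\pi^\circ,c^\circ)$. It follows that $\mathfrak a=-\frac{p\gamma}2\Sigma^2\pi^2-\gamma c$. Setting $v=-\alpha^{-1}\log G$ and $\chi=-\zeta/\alpha$ gives (3.3). ∎

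## Appendix B. Proof of Lemma 3.6

For $s>0$, let $U^s(t,y)=\mathbb E[U(t+s,y+\mathbf sB_s)]$. The drift bound and (3.11) give
$$|U-U^s|(t,y)\le Cse^{C|y|}.$$
In particular, $U$ is continuous. Gaussian integration by parts reads
$$\partial_{\mathbf s}\mathbb E[F(y+\mathbf sB_s)]=s^{-1}\mathbb E[F(y+\mathbf sB_s)B_s].$$
Apply it to $(U^s-U^{2s})(t,y)=\mathbb E[(U-U^s)(t+s,y+\mathbf sB_s)]$. This gives $|\partial_{\mathbf s}(U^s-U^{2s})|\le C\sqrt s\,e^{C|y|}$. Along $s=2^{-j}$, the continuous functions $\partial_{\mathbf s}U^s$ therefore converge locally uniformly on $\{t<T\}$. Their limit is $\partial_{\mathbf s}U$, and it lies in $[0,\bar\varsigma]$ by (3.11).

Now consider $s^{-1}\mathbb E[v_{t+s}(B_{t+s}-B_t)\mid\mathcal F^B_t]$. Up to errors of order $\sqrt s$ in $L^1$, it equals both $\partial_{\mathbf s}U^s(t,Y_t)$ and $s^{-1}\mathbb E[\int_t^{t+s}\chi\mid\mathcal F^B_t]$. The latter converges to $\chi_t$ in $L^1(dt\otimes d\mathbb P)$. ∎

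## Appendix C. Proof of Lemma 5.2

We use the three-point maximum principle of Korevaar (1983), in the viscosity form of Giga et al. (1991). It suffices to treat the function $u=u_N$ obtained from $U_N$ through (3.20), since convexity passes to the limit. Constants may depend on $N$. This function is continuous, has linear growth, and satisfies $u(T,r,q)=r-q$. Its difference quotients lie in $[0,1]$ for $r$ and in $[-1,1]$ for $q$.

*Step 1: the equation.* We claim that $u$ is a viscosity solution of
$$u_t+\tfrac12\varsigma^2u_{rr}+\mathcal H(r,u,u_r,u_q)=0,\tag{C.1}$$
where
$$\begin{aligned}\mathcal H(r,u,\rho,\varpi)={}&\rho\,g_0(\varsigma\rho)-f(\varsigma\rho)+\varpi\,(g_0-g_1)(\varsigma\rho)-\frac{1+b\lambda\rho}b\,\mathrm e_N(bu)\\&+\delta(1-\rho)\big[\mathrm e_N\big((1+\kappa)r+(b-\kappa)u\big)-1\big].\end{aligned}$$
Let a smooth function $\varphi$ touch $u$ from above, and start the solution at the contact point. Locally, $\varphi-u$ is a nonnegative process starting at zero. Its volatility is $\varsigma\varphi_r-\chi$, and its drift is
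$$\varphi_t+\tfrac12\varsigma^2\varphi_{rr}+\mathcal H(r,u,\varphi_r,\varphi_q)+O(|\varsigma\varphi_r-\chi|).$$
Girsanov's theorem removes the last term, so the remaining expression cannot be negative at the contact point. Contact from below is symmetric.

Since $b<0$, (2.3) shows that both $\mathrm e_N$ terms have nonnegative coefficients for $\rho\in[0,1]$. For fixed $\rho$, the function $\mathcal H$ is therefore jointly convex in $(r,u,\varpi)$. For $(\rho,\varpi)\in[0,1]\times[-1,1]$, it is Lipschitz in $(r,u)$ with constant $C$, and in $(\rho,\varpi)$ with constant $C(1+|r|+|u|)$.

*Step 2: three points.* For points $P_i=(r_i,q_i)$, $i=0,1,2$, put
$$\mathcal C=u(t,P_0)-\tfrac12u(t,P_1)-\tfrac12u(t,P_2),$$
$$\Pi=(2r_0-r_1-r_2)^2+(q_0-q_1)^2+(q_0-q_2)^2,\qquad V=1+\sum_i\|P_i\|^2.$$
If convexity fails, then $\mathcal C>0$ at some point with $\Pi=0$ and $t\in(0,T)$. For a constant $L$ chosen below, maximize
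$$e^{Lt}\mathcal C-\frac\Pi\epsilon-\eta e^{L(T-t)}V-\frac\eta t.$$
Fix $\eta>0$ so small that the maximum $M_\epsilon$ is bounded below by a positive constant independent of $\epsilon$. The maximizers stay in a compact set, and $\Pi\to0$ there as $\epsilon\to0$. At $t=T$ we have $|\mathcal C|\le C\sqrt\Pi$, so the maximizers have $t<T$ for small $\epsilon$.

At a maximizer, the function
$$\varphi=e^{-Lt}\big(M_\epsilon+\Pi/\epsilon+\eta e^{L(T-t)}V+\eta/t\big)$$
touches $\mathcal C$ from above. With $\tilde\eta=\eta e^{L(T-2t)}$, we have $\varphi_t\le-L(\mathcal C+\tilde\eta V)$ there.

Apply the parabolic theorem on sums (Crandall, Ishii and Lions, 1992, Theorem 8.3), with time reversed. Its hypothesis on time derivatives follows from (C.1). It gives elements $(\tau_i,(\rho_i,\varpi_i),A_i)$ of the closed superjet of $u$ at $(t,P_0)$ and of the closed subjets at $(t,P_1)$ and $(t,P_2)$, such that
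$$\tau_0-\tfrac12(\tau_1+\tau_2)=\varphi_t,\qquad(\rho_0,\varpi_0)=\nabla_{P_0}\varphi,\qquad(\rho_i,\varpi_i)=-2\nabla_{P_i}\varphi\quad(i=1,2),$$
$$\operatorname{diag}\big(A_0,-\tfrac12A_1,-\tfrac12A_2\big)\le\nabla^2\varphi+\tilde\eta\,\mathrm{Id}.$$
Each $(\rho_i,\varpi_i)$ lies in $[0,1]\times[-1,1]$. The penalty $\Pi$ contributes equally to the three slopes $\rho_i$. It is also invariant under a common shift of the $r_i$, and under a common shift of the $q_i$. Hence
$$|\rho_i-\rho_0|+\big|\varpi_0-\tfrac12(\varpi_1+\varpi_2)\big|\le C\tilde\eta\sqrt V,\qquad A_0^{rr}-\tfrac12(A_1^{rr}+A_2^{rr})\le C\tilde\eta.$$

Write $\mathcal H_i=\mathcal H(r_i,u(t,P_i),\rho_i,\varpi_i)$. The convexity and Lipschitz bounds of Step 1 give
$$\mathcal H_0-\tfrac12(\mathcal H_1+\mathcal H_2)\le C\big(\mathcal C+\sqrt\Pi+\tilde\eta V\big).$$
Combining the three viscosity inequalities, we obtain
$$0\le(C-L)(\mathcal C+\tilde\eta V)+C\sqrt\Pi,$$
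where $C$ does not depend on $L$, $\eta$ or $\epsilon$. With $L=C+1$ this gives $\mathcal C\le C\sqrt\Pi\to0$. That contradicts $e^{Lt}\mathcal C\ge M_\epsilon$. ∎

## References

Abel, A. B. (1990). Asset prices under habit formation and catching up with the Joneses. *American Economic Review* 80(2), 38–42.

Bo, L., Wang, S. and Yu, X. (2024). A mean field game approach to equilibrium consumption under external habit formation. *Stochastic Processes and their Applications* 178. arXiv:2206.13341.

Campbell, J. Y. and Cochrane, J. H. (1999). By force of habit: a consumption-based explanation of aggregate stock market behavior. *Journal of Political Economy* 107, 205–251.

Chan, Y. L. and Kogan, L. (2002). Catching up with the Joneses: heterogeneous preferences and the dynamics of asset prices. *Journal of Political Economy* 110, 1255–1285.

Choi, K. J. and Jeon, J. (2026). Consumption inertia, peer comparisons, and downside risk. arXiv:2610.16019.

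Crandall, M. G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society* 27, 1–67.

Delarue, F. (2002). On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Processes and their Applications* 99, 209–286.

Espinosa, G.-E. and Touzi, N. (2015). Optimal investment under relative performance concerns. *Mathematical Finance* 25, 221–257.

Fromm, A., Imkeller, P. and Prömel, D. J. (2015). An FBSDE approach to the Skorokhod embedding problem for Gaussian processes with non-linear drift. *Electronic Journal of Probability* 20.

Fu, G. (2023). Mean field portfolio games with consumption. *Mathematics and Financial Economics* 17, 79–99.

Fu, G. and Horst, U. (2025). Mean field portfolio games with Epstein-Zin preferences. arXiv:2505.07231.

Fu, G. and Zhou, C. (2023). Mean field portfolio games. *Finance and Stochastics* 27, 189–231.

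Giga, Y., Goto, S., Ishii, H. and Sato, M.-H. (1991). Comparison principle and convexity preserving properties for singular degenerate parabolic equations on unbounded domains. *Indiana University Mathematics Journal* 40, 443–470.

Hua, T. and Luo, P. (2022). A unified approach to global solvability for FBSDEs with diagonal generators. arXiv:2211.00913.

Jiang, Y., Li, F., Wei, Y. and Zheng, Z. (2026). Mean field and N-agent games for optimal relative consumption-investment with jump risk and common noise. arXiv:2607.20845.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579, Springer.

Korevaar, N. J. (1983). Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana University Mathematics Journal* 32, 603–614.

Lacker, D. and Soret, A. (2020). Many-player games of optimal consumption and investment under relative performance criteria. *Mathematics and Financial Economics* 14, 263–281.

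Lacker, D. and Zariphopoulou, T. (2019). Mean field and n-agent games for optimal investment under relative performance criteria. *Mathematical Finance* 29, 1003–1038.

Liang, Z. and Zhang, K. (2024). A mean field game approach to relative investment-consumption games with habit formation. arXiv:2401.15659.

Ma, J., Wu, Z., Zhang, D. and Zhang, J. (2015). On well-posedness of forward-backward SDEs: a unified approach. *Annals of Applied Probability* 25, 2168–2214.
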